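# Partial Derivatives of Rigid-Body Dynamics from a Constant Number of Black-Box Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based control often requires the partial derivatives of a dynamics routine whose model is hidden from the user. Finite differences, the complex step and forward-mode automatic differentiation obtain them one column at a time, so the number of calls grows with the number $n$ of degrees of freedom (DoF). This paper asks whether that growth is necessary. The answer depends on the order of the calls. If each call returns a first-order directional derivative at the given configuration, then $n-1$ calls can be necessary, even when the model is known to within any positive tolerance. If calls may be made in second-order Taylor arithmetic, then 74 suffice for every kinematic tree, including those with a floating base and multi-DoF joints. The resulting algorithm uses no geometric or inertial parameters. In exact arithmetic it returns all first-order partials of inverse and forward dynamics with probability one, at the asymptotic cost of the best analytical methods. Derivatives of any fixed higher order also follow from a number of calls independent of $n$.

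## I. Introduction

Trajectory optimizers linearize the equations of motion at every time step, and many do so by calling a simulator repeatedly [2]. This approach needs no access to the simulator's model. Its drawback is the number of calls.

Finite differences, complex-step methods and forward-mode automatic differentiation (AD) [3], [4] each spend $3n$ directional derivatives on the partials of inverse dynamics (ID) or forward dynamics (FD). Columns with disjoint sparsity patterns can share a call [5], but this does not help a robot with a single root joint, whose root rows are structurally full. Choromanski and Sindhwani [6] exploit sparsity and symmetry through compressed sensing. Ref. [7] saves calls by interpolating approximate derivatives along a trajectory.

Analytical methods work from the model instead [8], [9]. Singh, Russell and Wensing [1] give closed forms for the partials of ID. They evaluate them in $O(Nd)$ operations for a tree with $N$ bodies and depth $d$, and obtain the partials of FD in $O(N^2)$. Later work treats second-order partials [10], closed chains [11] and contracted derivatives [12]. In the formulas of Ref. [1], each entry is an inner product between two short vectors, one for each joint involved. The dense Jacobian is thus described by $O(n)$ numbers, an instance of Jacobian scarcity [3]. One call to the routine returns $n$ numbers. Could a constant number of calls be enough?

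The closest result is due to Levitt and Martinsson [13]. They recover a hierarchically semiseparable matrix of rank $r$ from about $3r$ products with the matrix and $3r$ with its transpose. A routine that only runs forward does not supply the transpose, and such access is much weaker for general matrices [15]. Mechanical systems offer a possible way around this difficulty. Their linearizations satisfy the Helmholtz conditions [16], and time reversal and symplecticity have been used to avoid reverse-mode passes in Hamiltonian systems [17], [18].

This paper shows that the number of calls is $\Theta(n)$ in the worst case for first-order calls, and constant for second-order calls (Table I). The upper bound turns the Helmholtz conditions into forward calls that return transposed products, and then applies the compression step of Ref. [13] along the kinematic tree. The lower bound constructs physical robots that differ in $n-1$ parameters, of which a first-order call sees only one linear combination. The upper bound extends to derivatives of every fixed order $k$, for which general-purpose Taylor interpolation [19] uses $\Theta(n^k)$ calls. We know of no earlier bound independent of $n$ for these problems, and no earlier lower bound for rigid-body routines.

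**Table I.** Cost of the first-order partials of ID.

| Method | Requires | Calls | Other work |
|---|---|---|---|
| Column by column [2]–[4] | Routine | $3n$ | $O(N^2)$ |
| Analytical [1], [8], [9] | Full model | None | $O(Nd)$ |
| Best first-order method, worst case (Theorem 2) | Routine, connectivity | Between $n-1$ and $n+50$ | $O(N^2)$ |
| Second-order method (Theorem 1) | Routine, connectivity | 74 | $O(N)$ compressed, $O(Nd)$ explicit |

## II. Black-Box Derivatives of Rigid-Body Dynamics

**Rigid-Body Dynamics:** For a kinematic tree in uniform gravity, the Euler–Lagrange equations give

$$\tau=ID(q,\dot q,\ddot q)=M(q)\ddot q+c(q,\dot q)+g(q),\tag{1}$$

$$\ddot q=FD(q,\dot q,\tau)=M(q)^{-1}\big(\tau-c(q,\dot q)-g(q)\big),\tag{2}$$

where $M$ is positive definite and $c$ is a quadratic form in $\dot q$. Write $z=(q,\dot q,\ddot q)$ for the state. The goal is to find $K=\partial ID/\partial q$, $D=\partial ID/\partial\dot q$ and $M$ at a given $z$, together with [8], [9]

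$$\frac{\partial FD}{\partial q}=-M^{-1}K,\qquad \frac{\partial FD}{\partial \dot q}=-M^{-1}D,\qquad \frac{\partial FD}{\partial \tau}=M^{-1}.\tag{3}$$

The vector $q$ consists of local coordinates, at most six for each joint. Appendix A reduces the usual conventions for spherical joints and floating bases to this case.

**Connectivity:** Following Ref. [1], body $i$ has parent $\lambda(i)<i$, the ground is body 0, and $\nu(i)$ is the subtree rooted at $i$. We write $j\preceq i$ when $i\in\nu(j)$. Sets of bodies also index the corresponding joint variables.

**Probes:** A *probe of order $k$* chooses polynomial curves $x(t),v(t),a(t)$ with $x(0)=q$. It returns the Taylor coefficients of $ID(x(t),v(t),a(t))$ through $t^k$. The values $v(0)$ and $a(0)$ are unrestricted. Probes of FD are defined in the same way.

A first-order probe is one run of forward-mode AD, or the limit of one finite difference or complex step. A second-order probe is one run in second-order Taylor arithmetic [3], or the limit of one bicomplex step [4]. For fixed $k$, a probe costs a constant multiple of an ordinary call.

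An algorithm is given the state, the connectivity and the configuration space of each joint. It is not given the joint axes, link geometry, inertias or gravity. Arithmetic is exact throughout.

## III. Rank Structure of the Partials

**Closed Forms:** For $j\preceq i$, Ref. [1] gives

$$
\begin{aligned}
\frac{\partial\tau_i}{\partial q_j}&=(2S_i^\top B_i^C)\,\dot\Psi_j+(S_i^\top I_i^C)\,\ddot\Psi_j,\\
\frac{\partial\tau_j}{\partial q_i}&=S_j^\top\big[2B_i^C\dot\Psi_i+I_i^C\ddot\Psi_i+f_i^C\,\bar\times^*S_i\big]\qquad(j\ne i).
\end{aligned}\tag{4}
$$

Only the shape of these expressions matters here. They separate $i$ from $j$, with inner dimensions 12 and 6. The direct argument below lowers 12 to 9 and holds in any joint coordinates.

**Cuts:** A *branch* $X$ is a union of subtrees $\nu(i)$ whose roots have a common parent $b$, possibly the ground. Its complement is $X^c$. A matrix $A$ has *cut ranks* $(r_1,r_2)$ if, for every branch,

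$$\operatorname{rank}A[X,X^c]\le r_1,\qquad \operatorname{rank}A[X^c,X]\le r_2 .$$

**Lemma 1.** *The matrices $K$ and $D$ have cut ranks $(9,6)$. The matrices $M$ and $M^{-1}$ have cut ranks $(6,6)$.*

*Proof.* Work in the frame of body $b$. Let $\omega$ be its angular velocity and $a_b$ the acceleration of its origin less gravity. The vector $y=(\omega,\dot\omega,a_b)\in\mathbb R^9$ depends only on $z_{X^c}$. A material point of the branch has position $\rho(q_X)$ in this frame, and its acceleration less gravity is

$$a_b+\dot\omega\times\rho+\omega\times(\omega\times\rho)+2\omega\times\dot\rho+\ddot\rho .\tag{5}$$

D'Alembert's principle therefore gives smooth functions $F_1,F_2,f$ with

$$\tau_X=F_1(z_X,y),\qquad \tau_{X^c}=F_2(z_{X^c})+J_b(q_{X^c})^\top f(z_X,y).\tag{6}$$

Here $f\in\mathbb R^6$ is the spatial force transmitted to the branch and $J_b$ is the body Jacobian of $b$. The chain rule gives cut ranks $(9,6)$ for $K$, $D$ and $M$. Symmetry improves this to $(6,6)$ for $M$. Finally, the symmetric matrix $W=M^{-1}$ satisfies $W[X,X^c]=-M[X,X]^{-1}M[X,X^c]\,W[X^c,X^c]$. ∎

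## IV. Partial Derivatives from Second-Order Probes

This section first obtains products with $K$, $D$, $M$ and their transposes, and then reconstructs the matrices. The outcome is collected in Theorem 1.

### A. Building Blocks

Let dots on $M$ and $D$ denote time derivatives along the path $x(t)=q+t\dot q+\tfrac12t^2\ddot q$, with velocity $\dot x(t)$. Two of the classical Helmholtz conditions [16] take the form

$$D^\top=2\dot M-D,\tag{H1}$$

$$K^\top=K-\dot D+\ddot M.\tag{H2}$$

To derive them, let $L$ be the Lagrangian, and put $G_{ij}=\partial^2L/\partial\dot q_i\partial q_j$ and $H=\partial^2L/\partial q^2$. A variation $w(t)$ of the path changes the torque, to first order, by $\frac{d}{dt}(M\dot w+Gw)-G^\top\dot w-Hw$. Hence, at every $t$,

$$D=\dot M+G-G^\top,\qquad K=\dot G-H.\tag{7}$$

The first equation gives H1. Since $H$ is symmetric, $K^\top-K=\dot G^\top-\dot G=\ddot M-\dot D$, which is H2.

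### B. Transposed Products from Forward Calls

For $u\in\mathbb R^n$ and the same path $x(t)$, define

$$
\begin{aligned}
P(t)&=ID(x,\,tu,\,2u)-ID(x,\,0,\,0),\\
Q(t)&=ID(x,\,\dot x+tu,\,0)-ID(x,\,\dot x,\,0),\\
R(t)&=ID(q+tu,\,\dot q,\,\ddot q).
\end{aligned}\tag{8}
$$

Since $c$ is quadratic in the velocity, Eq. 1 gives

$$
\begin{aligned}
P(t)&=2Mu+2t\,\dot Mu+t^2\big[\ddot Mu+c(q,u)\big]+O(t^3),\\
Q(t)&=t\,Du+t^2\big[\dot Du+c(q,u)\big]+O(t^3),\\
R(t)&=\tau+t\,Ku+O(t^2).
\end{aligned}\tag{9}
$$

Let a subscript $l$ denote the coefficient of $t^l$. The terms $c(q,u)$ cancel in $P_2-Q_2$, so H1 and H2 yield

$$
\begin{gathered}
Mu=\tfrac12P_0,\qquad Du=Q_1,\qquad Ku=R_1,\\
D^\top u=P_1-Q_1,\qquad K^\top u=R_1+P_2-Q_2 .
\end{gathered}\tag{10}
$$

The two subtracted terms in Eq. 8 do not depend on $u$. All five products for $s$ vectors therefore cost $2s+2$ second-order probes and $s$ first-order probes. Only $K^\top u$ uses a second-order coefficient.

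### C. Algorithm for the Partials of ID

Suppose $Y=A\Omega$ and $Z=A^\top\Phi$ are known for test matrices $\Omega,\Phi\in\mathbb R^{n\times s}$. The operation Compress$(X)$ below is the step of Levitt and Martinsson [13, Sec. 4]. A subscript $X$ selects the rows currently owned by $X$. The symbol $+$ denotes the pseudoinverse, and orth returns an orthonormal basis of the column space. The step computes and stores

$$U=\operatorname{orth}\big(Y_X(\mathbf 1-\Omega_X^+\Omega_X)\big),\qquad V=\operatorname{orth}\big(Z_X(\mathbf 1-\Phi_X^+\Phi_X)\big),\tag{11}$$

$$E=(\mathbf 1-UU^\top)Y_X\Omega_X^++UU^\top(Z_X\Phi_X^+)^\top(\mathbf 1-VV^\top).\tag{12}$$

It then makes the simultaneous replacements

$$
\begin{aligned}
\Omega_X&\leftarrow V^\top\Omega_X,& Y_X&\leftarrow U^\top(Y_X-E\,\Omega_X),\\
\Phi_X&\leftarrow U^\top\Phi_X,& Z_X&\leftarrow V^\top(Z_X-E^\top\Phi_X).
\end{aligned}\tag{13}
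$$

Algorithm 1 applies this step in one backward pass over the tree.

**Algorithm 1.** Black-box partials of ID.

```
Require: state z, parent array λ, routine ID
1: draw Ω₀ of size n × 24 with independent standard normal entries
2: probe Eq. 8 for each column u of Ω₀
3: for A = K, D, M do
4:     Ω = Φ = Ω₀;  Y = AΩ₀;  Z = AᵀΩ₀        (Eq. 10)
5:     for i = N to 1 do
6:         Compress(ν(i))
7:         if i has a sibling with a larger index then
8:             Compress(union of ν(j) over j ≥ i with λ(j) = λ(i))
9: return the stored factors U, V, E for K, D and M
```

The step is known to extend to unbalanced hierarchies [14]. The version needed here must also allow unequal ranks, deficient ranks and $\Phi=\Omega$, so Appendix B proves it in full.

**Lemma 2.** *Let $A$ have cut ranks $(r_1,r_2)$, and fix $s\ge r_1+r_2+\max(r_1,r_2,6)$. There is a set $\mathcal N\subset\mathbb R^{n\times s}$ of measure zero, depending only on $A$ and the tree, such that lines 5–8 return an exact representation of $A$ whenever $\Omega,\Phi\notin\mathcal N$. The pass costs $O(N)$, as does each later product with $A$ or $A^\top$. All blocks $A[i,j]$ and $A[j,i]$ with $j\preceq i$ can be listed in $O(Nd)$. For a serial chain of single-DoF joints, $s\ge r_1+r_2+1$ suffices.*

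By Lemma 1, we may take $s=24$ in general and $s=16$ for such chains.

### D. Passing Between ID and FD

Eq. 3 requires $M^{-1}$, which needs no further probes. The known matrix $M\Omega_0$ has a probability density, and $M^{-1}(M\Omega_0)=\Omega_0$. Running the pass with $\Omega=\Phi=M\Omega_0$ and $Y=Z=\Omega_0$ thus gives a representation of $M^{-1}$. It plays the role of the ABA-Zero-Algorithm of Ref. [1], so each column in Eq. 3 costs $O(N)$.

Now suppose that only FD can be called. The 25 values $FD(q,\dot q,\tau)$ and $FD(q,\dot q,\tau+u)$, with $u$ a column of $\Omega_0$, give $\ddot q$ and $M^{-1}\Omega_0$. The same exchange of roles gives a representation of $M=M(q)$. To simulate a probe of ID of order $k$ along any curves $x,v,a$, start from $\tau^{(0)}=0$ and iterate modulo $t^{k+1}$:

$$\tau^{(l+1)}(t)=\tau^{(l)}(t)+M\big[a(t)-FD(x(t),v(t),\tau^{(l)}(t))\big].\tag{14}$$

By Eq. 2, each iteration multiplies the error $ID(x,v,a)-\tau^{(l)}$ by $\mathbf 1-M\,M(x(t))^{-1}=O(t)$. Hence $k+1$ probes of FD simulate one probe of ID exactly.

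## V. Results

### A. Number of Second-Order Probes

**Theorem 1.** *For every kinematic tree, model and state, the following hold with probability one over $\Omega_0$.*

1. *All first-order partials of ID and FD are recovered from 74 nonadaptive probes of ID of order at most two. For a serial chain of single-DoF joints, 50 suffice.*
2. *With $O(N)$ further operations, each partial is put in a form that can be multiplied by a vector in $O(N)$. The partials of ID can be written out in $O(Nd)$ and those of FD in $O(N^2)$.*
3. *If only FD is available, 223 adaptive probes of order at most two give the same output at the same asymptotic cost.*

*Proof.* Eq. 10 supplies the inputs to Lemma 2 from $3s+2$ probes, with $s=24$ or $16$. The blocks of $K$, $D$ and $M$ vanish unless one body is an ancestor of the other or the two coincide, so Lemma 2 lists every nonzero block. Section IV-D gives the partials of FD. The count in part 3 is $25+3\cdot50+2\cdot24=223$. ∎

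No genericity is assumed of the robot or the state. Parallel axes, kinematic singularities and zero velocities are all covered.

### B. Comparison with First-Order Probes

The second-order coefficient in Eq. 10 cannot be dispensed with. Call a model a *hub robot* if body 1 turns about a vertical axis and bodies $2,\dots,n$, the rotors, are attached to it by revolute joints with non-vertical axes. Each body must have positive mass and principal moments that satisfy the strict triangle inequalities.

**Theorem 2.** *Fix any hub robot, any neighborhood of its geometric and inertial parameters, and any state with $\dot q_2,\dots,\dot q_n$ all nonzero. There is a distribution on hub robots in that neighborhood with the following property. Every algorithm that makes $\ell<n-1$ first-order probes of ID or FD, even adaptively and at random, returns the correct $K$ with probability zero. Its estimate $\hat K$ satisfies*

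$$\mathbb E\|\hat K-K\|_F^2\ \ge\ \Big(1-\frac{\ell}{n-1}\Big)\,\mathbb E\|K-\mathbb EK\|_F^2 .\tag{15}$$

*Conversely, $n+50$ first-order probes of ID suffice for every tree, with probability one.*

The lower bound is proved in Appendix C. The idea is to tilt each rotor axis and adjust the rotor's mass distribution so that no first-order probe detects a change in its own torque. The tilt remains visible only in the hub torque, where the contributions of all rotors are summed. In $\ddot M$, by contrast, each tilt also appears in the row of its own rotor. The matrix $M(q)$ is the same throughout the family, so $n-1$ probes are needed for $\partial FD/\partial q$ as well.

For the converse, the 50 probes defining $P$ and $Q$ give $M$ and $D$ when truncated at first order. Another $n$ probes give the columns of $K$.

### C. Higher-Order Partials

**Theorem 3.** *Fix $k\ge1$. For every kinematic tree, model and state, all partials of ID of order $k$ in local coordinates are recovered, with probability one, from $2^{O(k^2)}$ nonadaptive probes of order $k+1$. This count is independent of $n$. The remaining work is $O(N^{k+1})$.*

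The proof, in Appendix D, applies Lemma 2 to matrix slices of the derivative tensor. The slices all share the same probes.

## VI. Implementation Considerations

A routine that accepts only real inputs can still be used. Evaluate $P$ at $t=0,\pm h$, and $Q$ and $R$ at $t=\pm h$. This takes $7\cdot24+5=173$ ordinary calls, and central differences give Eq. 10 with error $O(h^2)$. In Eq. 11, keep only the left singular vectors whose singular values exceed $h$. For every model and state, and almost every $\Omega_0$, the output then has error $O(h^2)$ as $h\to0$ (Appendix B). Theorem 2 does not apply, because these differences extract second-order information.

The constant in this error bound depends on the instance and on $\Omega_0$. No uniform floating-point bound is proved, and no timings are reported. A second-order probe costs more than a first-order one, so no speedup is claimed at the size of present humanoids. The derivation also relies on the Lagrangian form of Eq. 1, and does not cover friction or contact.

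## VII. Conclusions

The separable structure that makes analytical derivatives fast is also available to a user who has no model. A fixed number of second-order calls determines the full linearization of any kinematic tree, and one additional order of probing does the same for derivatives of each higher order. With first-order calls, the worst-case count is $n+O(1)$. That lower bound uses a body with many children, and whether a constant number of first-order probes suffices for every serial chain remains open. A quantitative stability analysis is the main step toward practical use.

## Appendix

### A. Multi-DoF Joints

For each joint, choose a chart $\xi_i\mapsto q_i(\xi_i)$ centered at the given configuration, in which the generalized velocity is $\Theta_i(\xi_i)\dot\xi_i$ with $\Theta_i(0)=\mathbf 1$. Exponential coordinates serve for spherical and free joints. With $\Theta=\operatorname{diag}(\Theta_i)$, the Euler–Lagrange torque in these coordinates is

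$$\Theta^\top ID\big(q(\xi),\ \Theta\dot\xi,\ \Theta\ddot\xi+\dot\Theta\dot\xi\big).\tag{16}$$

The charts are known, so a probe of Eq. 16 costs one probe of the original routine. The same holds for FD. At $\xi=0$, the partials of Eq. 16 with respect to $\ddot\xi$, $\dot\xi$ and $\xi$ are

$$M,\qquad D+ML_1,\qquad K+DL_2+ML_3+L_4 .$$

Here $K$ contains the derivatives along the joint free modes, as in Ref. [1]. The matrices $L_1,\dots,L_4$ are block diagonal and are determined by the charts, the state and $\tau=R_0$. Solving for $D$ and $K$ preserves all the stated costs.

### B. Proof of Lemma 2

**Ideal Pass:** We first define the pass from $A$ alone. At each stage the bodies are partitioned into groups, initially singletons. The current matrix is $\tilde A=\mathcal U^\top A\mathcal V$, where $\mathcal U$ and $\mathcal V$ have orthonormal columns and are block diagonal over the groups. Initially both are identities.

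Each visited set $X$ is a branch. It is a leaf, a single body together with one compressed group, or a union of two compressed groups. Let $U$ and $V$ be orthonormal bases for the column spaces of $\tilde A[X,X^c]$ and $\tilde A[X^c,X]^\top$. Since $X$ is a union of groups, they have at most $r_1$ and $r_2$ columns. Define

$$\hat U=\operatorname{diag}(U,\mathbf 1),\qquad \hat V=\operatorname{diag}(V,\mathbf 1),\qquad \tilde A'=\hat U^\top\tilde A\hat V,$$

$$E=\tilde A[X,X]-UU^\top\tilde A[X,X]VV^\top .$$

Comparing the four blocks gives

$$\tilde A=\hat U\tilde A'\hat V^\top+\operatorname{diag}(E,0).\tag{17}$$

The pass continues with $\tilde A'$, in which $X$ is one group owning at most $r_1$ rows and $r_2$ columns. At the last step $X^c$ is empty, and so is $\tilde A'$. The stored factors therefore represent $A$ through Eq. 17.

Suppose $X$ owns $p_1$ rows and $p_2$ columns just before its compression. Then $p_i\le r_i+\max(r_i,6)$, and $p_i\le r_i+1$ for a chain of single-DoF joints. In both cases,

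$$p_2+r_1\le s,\qquad p_1+r_2\le s.\tag{18}$$

**Exceptional Set:** Write $\tilde A[X,X^c]=U\Gamma$, where $\Gamma$ has full row rank. The matrix $T=\operatorname{diag}(\mathbf 1_{p_2},\Gamma)\mathcal V^\top$ has full row rank, and at most $s$ rows by Eq. 18. Thus $T\Omega$ has full row rank for all $\Omega$ outside a set of measure zero.

Let $\mathcal N$ be the union of these sets over all steps, together with the corresponding sets for $A^\top$. Other choices of orthonormal bases change $\mathcal U$ and $\mathcal V$ only by orthogonal factors within groups. They leave the row space of $T$, and hence $\mathcal N$, unchanged.

**Correctness:** Assume inductively that the current test matrices are $\mathcal V^\top$ and $\mathcal U^\top$ times the original ones. Assume also that the current matrices satisfy $Y=\tilde A\Omega$ and $Z=\tilde A^\top\Phi$. Then

$$Y_X=\tilde A[X,X]\,\Omega_X+U\Gamma\,\Omega_{X^c}.\tag{19}$$

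Outside $\mathcal N$, the rows of $\Omega_X$ and $\Gamma\Omega_{X^c}$ are jointly independent. With $\Pi=\mathbf 1-\Omega_X^+\Omega_X$, the matrix $\Gamma\Omega_{X^c}\Pi$ therefore has full row rank. Since $Y_X\Pi=U\Gamma\Omega_{X^c}\Pi$, Eq. 11 finds the correct space for $U$. The same argument applies to $V$.

Eq. 19 and its counterpart for $Z_X$ also give

$$(\mathbf 1-UU^\top)Y_X\Omega_X^+=(\mathbf 1-UU^\top)\tilde A[X,X],$$

$$(Z_X\Phi_X^+)^\top(\mathbf 1-VV^\top)=\tilde A[X,X](\mathbf 1-VV^\top).$$

Hence Eq. 12 returns the correct $E$. By Eq. 17, the replacements in Eq. 13 restore the induction hypothesis for $\tilde A'$.

**Cost:** There are at most $2N$ steps, each on matrices of bounded size. The pass and each application of the factors thus cost $O(N)$.

One reverse sweep of Eq. 17 gives the block $\tilde A[X,X]$ at every step. When $X=\nu(j)$, body $j$ still owns its original rows and columns. Put $X'=\nu(j)\setminus\{j\}$. By Eq. 17, $A-\mathcal U\tilde A\mathcal V^\top$ is supported on the diagonal blocks of the compressed groups, so

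$$A[j,j]=\tilde A[j,j],\qquad A[X',j]=\mathcal U_{X'}\tilde A[X',j],\qquad A[j,X']=\tilde A[j,X']\,\mathcal V_{X'}^\top .$$

Applying $\mathcal U_{X'}$ and $\mathcal V_{X'}$ in factored form costs $O(|\nu(j)|)$. Summing over $j$ gives $O(Nd)$. ∎

**Inexact Data:** For Section VI, suppose the inputs to a step are within $O(h^2)$ of the exact ones, for some choice of the earlier bases. The exact $\Omega_X$ and $\Phi_X$ have full row rank, so their pseudoinverses change by $O(h^2)$. In Eq. 11, zero singular values become $O(h^2)$, while the others stay bounded away from zero. For small $h$, the threshold $h$ selects the correct ranks, and the singular subspaces move by $O(h^2)$ (Wedin's theorem [20]). The exact subspaces then have orthonormal bases within $O(h^2)$ of the computed ones. Eqs. 12 and 13 preserve this order of error, and induction over the finitely many steps proves the claim.

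### C. Proof of the Lower Bound in Theorem 2

**Equations of Motion:** Shift the angles so that $q=0$. The Lagrangian of a hub robot is

$$L=\tfrac12J\dot q_1^2+\sum_{j\ge2}\Big[\tfrac12\alpha_j(q_j)\dot q_1^2+\beta_j(q_j)\dot q_1\dot q_j+\tfrac12\mu_j\dot q_j^2-\varphi_j(q_j)\Big],$$

with constants $J,\mu_j>0$. The torques are

$$
\begin{aligned}
\tau_j&=\mu_j\ddot q_j+\beta_j\ddot q_1-\tfrac12\alpha_j'\dot q_1^2+\varphi_j'\qquad(j\ge2),\\
\tau_1&=J\ddot q_1+\sum_{j\ge2}\big[\alpha_j\ddot q_1+\beta_j\ddot q_j+\alpha_j'\dot q_1\dot q_j+\beta_j'\dot q_j^2\big].
\end{aligned}\tag{20}
$$

Consider models that share $J$, the functions $\varphi_j'$, and for each rotor the six numbers

$$\mu_j,\quad\beta_j(0),\quad\beta_j'(0),\quad\alpha_j(0),\quad\alpha_j'(0),\quad\alpha_j''(0).\tag{21}$$

By Eq. 20, a first-order probe of ID with $x(t)=tu+O(t^2)$ distinguishes these models only through the scalar

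$$\sum_{j\ge2}\beta_j''(0)\,u_j\,v_j(0)^2.\tag{22}$$

They also share $M(x(t))$ through first order, so the same holds for a probe of FD. Their matrices $K$ differ only in the entries $K_{1j}$, through the terms $\beta_j''(0)\dot q_j^2$.

**A Family of Physical Models:** We now show that each $\beta_j''(0)$ can vary while the shared quantities stay fixed. Drop the index $j$ and write $\theta=q_j$. Choose a frame fixed in the rotor, with third axis $e$ along the joint, in which the vertical unit vector is

$$\zeta(\theta)=(\sigma\cos\theta,\,-\sigma\sin\theta,\,\gamma),\qquad \sigma=\sqrt{1-\gamma^2}>0 .$$

Let $m$ be the rotor's mass and $\bar I$ its inertia about its center of mass. Measured from a point on the hub axis, that center is $o+\rho$, where $o$ lies on the rotor axis and $\rho\perp e$. Then

$$
\begin{aligned}
\mu&=e^\top\bar Ie+m|\rho|^2,\\
\beta&=\zeta^\top\bar Ie+m\,\big(\zeta\times(o+\rho)\big)\cdot(e\times\rho),\\
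\alpha&=\zeta^\top\bar I\zeta+m\,|\zeta\times(o+\rho)|^2 .
\end{aligned}
$$

We have $(\zeta\times\rho)\cdot(e\times\rho)=\gamma|\rho|^2$. The vector $\zeta\times o$ is fixed in the hub and $e\times\rho$ is perpendicular to $e$, so their inner product is a linear combination of $\cos\theta$ and $\sin\theta$. The same is true of $\zeta^\top\bar Ie-\gamma\bar I_{33}$. Consequently,

$$\beta''+\beta=\gamma\mu .\tag{23}$$

Now tilt the rotor axis about $o$, within the vertical plane containing it, so that $\gamma$ changes slightly. Keep $m$ fixed and rescale $\rho$ to keep $\sigma\rho$ fixed in the rotor frame. Up to a constant, the potential is the rotor's weight times $\zeta\cdot\rho$, so $\varphi'$ is unchanged.

It remains to restore the six numbers in Eq. 21. They are affine in $\bar I$, and a symmetric increment $\Delta$ changes them by

$$
\begin{aligned}
\delta\mu&=\Delta_{33},&\delta\alpha&=\sigma^2\Delta_{11}+2\sigma\gamma\Delta_{13}+\gamma^2\Delta_{33},\\
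\delta\beta&=\sigma\Delta_{13}+\gamma\Delta_{33},&\delta\alpha'&=-2\sigma^2\Delta_{12}-2\sigma\gamma\Delta_{23},\\
\delta\beta'&=-\sigma\Delta_{23},&\delta\alpha''&=2\sigma^2(\Delta_{22}-\Delta_{11})-2\sigma\gamma\Delta_{13}.
\end{aligned}
$$

This system is triangular in the order $\Delta_{33},\Delta_{13},\Delta_{23},\Delta_{11},\Delta_{12},\Delta_{22}$, with nonzero diagonal. A unique $\Delta$ therefore restores all six numbers, and it tends to zero with the tilt. For small tilts, the model stays in the given neighborhood and keeps the strict triangle inequalities. By Eq. 23, $\beta''(0)$ ranges over an open interval.

The rotors can be varied independently. Since $\dot q_j\ne0$, the changes $\kappa_j$ in the entries $K_{1j}$ parametrize the family near $\kappa=0$. Draw $\kappa$ uniformly from a small ball about the origin of $\mathbb R^{n-1}$.

**Counting Probes:** Fix the algorithm's random choices. By Eq. 22, each probe reveals at most one linear functional of $\kappa$. Extra information can only help, so we may assume that the algorithm learns the components of $\kappa$ along $\ell$ orthonormal directions, each chosen from the earlier answers.

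Given these answers, $\kappa$ is uniform on a slice of the ball of dimension $n-1-\ell\ge1$. Any output is thus correct with probability zero. By rotational symmetry and induction on the probes, the answers have the joint law of $\ell$ fixed coordinates of $\kappa$. The best estimate in mean square is the center of the slice. Its mean-square error is $(1-\ell/(n-1))\,\mathbb E|\kappa|^2$, which gives Eq. 15. ∎

### D. Proof of Theorem 3

Assign one of $q,\dot q,\ddot q$ to each of the $k$ differentiations. Each of the $3^k$ assignments gives a tensor $\mathcal T$ with modes $0,\dots,k$ of size $n$, where mode 0 indexes the torque.

**Cut Ranks of Slices:** Contract all but two modes with arbitrary constant vectors. If mode 0 is free, the result is a $(k-1)$-fold directional derivative of $K$, $D$ or $M$. By Eq. 6, the cut blocks of these three matrices are products of two smooth matrix functions with inner dimension at most 9.

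If mode 0 is contracted with $\eta$, the result is a $(k-2)$-fold directional derivative of a Hessian block of $\eta^\top\tau$. By Eq. 6, $\eta^\top\tau$ is a function of $z_{X^c}$ plus a function of $(z_X,\,y,\,J_b\eta_{X^c})$. Its mixed Hessian across the cut is therefore such a product, with inner dimension 15.

Each further derivative at most doubles the inner dimension. Every slice thus has cut ranks $(r,r)$ with $r=9\cdot2^{k-1}$.

**Probes:** Draw independent Gaussian matrices $\Omega_0,\dots,\Omega_k$ with $s=3r$ columns. For a nonempty set $F$ of modes, let $\mathcal T_F$ be $\mathcal T$ with each mode $l\notin F$ contracted with $\Omega_l$.

When $|F|=1$, the array $\mathcal T_F$ consists of $s^k$ vectors. For $F=\{0\}$, each is a $k$-fold directional derivative of ID. Otherwise, each is a derivative of $K^\top u$, $D^\top u$ or $Mu$ along $k-1$ directions $w_l$ of the state, with $u$ a column of $\Omega_0$. To obtain it, replace $z$ by $z+\sum_lt_lw_l$ in Eqs. 8 and 10.

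In both cases, the vector is a linear combination of Taylor coefficients of degree at most $k+1$ of at most five functions of $k$ scalar variables. Each function is ID composed with a polynomial map whose configuration at the origin is $q$. Its restriction to a line through the origin is a probe. The lines with directions in $\{0,\dots,k+1\}^k$ determine the required coefficients by polynomial interpolation, as in Ref. [19]. The total number of probes is at most

$$3^k\,(k+1)\,s^k\cdot5\,(k+2)^k=2^{O(k^2)} .$$

**Recovery:** Proceed by induction on $|F|$. For $|F|\ge2$, pick two modes $a,b\in F$. Fix an index in each other mode of $F$, and a test column in each mode outside $F$. The resulting matrix $A$, with modes $(a,b)$, has cut ranks $(r,r)$ and is independent of $\Omega_a$ and $\Omega_b$. The products $A\Omega_b$ and $A^\top\Omega_a$ are slices of the known arrays $\mathcal T_{F\setminus\{b\}}$ and $\mathcal T_{F\setminus\{a\}}$. Lemma 2 therefore recovers $A$ with probability one, and writes it out in $O(N^2)$.

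There are finitely many such matrices, so all the recoveries succeed with probability one. Taking $F=\{0,\dots,k\}$ gives $\mathcal T$, at total cost $O(N^{k+1})$ for fixed $k$. ∎
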